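# Sharp Regret Constants for Dynamic Batch Learning in Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Zhou (2020) determined the regret of $M$-batch learning in $s$-sparse, $d$-dimensional linear contextual bandits, up to logarithmic factors and a factor exponential in $M$. For Gaussian contexts, we prove lower bounds that are attained up to a factor $1+o(1)$. With $K$ independent arms, the fully online minimax regret is asymptotic to $g_K\sqrt{2Ts\log(d/s)}$, where $g_K$ is the expected maximum of $K$ independent standard normals. With a fixed number of batches, no deterministic static grid is optimal: randomizing the grid multiplies the minimax regret by an explicit constant, about $0.48$ for four batches. Letting the grid depend on the data helps further if and only if $M\ge3$ and $s$ is polynomially large in $d$. In an explicit parameter range, this gain is given exactly by the Ingster–Donoho–Jin detection boundary. With many correlated arms the gain disappears, even from the leading constant.

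## 1 Introduction

Clinical trials and marketing campaigns personalize decisions using many covariates, of which few matter, and they collect outcomes in a small number of waves. The planner must choose both the treatments and the size of each wave. Ren and Zhou (2020) formalized this as dynamic batch learning in sparse linear contextual bandits. They identified the rate $\sqrt{Ts}\,(T/s)^{1/(2(2^M-1))}$ and attained it with a greedy LASSO policy on a grid fixed in advance.

Their upper and lower bounds differ by a factor exponential in $M$ and by logarithms of $d$, $T$ and $K$. A gap of this size conceals the differences among grid designs. We ask how much regret must be incurred exactly, and what a planner loses by fixing the grid.

### 1.1 Main Results

Put $L=\log(d/s)$, $\psi=2sL$ and $N=2^M-1$. Define
$$\bar R_M=\sqrt{T\psi}\,\Big(\frac T\psi\Big)^{\frac1{2N}},\qquad \mathsf C_M=\prod_{i=1}^M(2^i-1)^{-2^{M-i}/N},$$
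$$\mathsf F_M=\sqrt N\,(N-1)^{-\frac{N-1}{2N}},\qquad \omega_M=\frac{2^{M-2}-1}{N}.$$
For $s=d^{1-\beta+o(1)}$, the Ingster–Donoho–Jin boundary is
$$\rho=\begin{cases}(\beta-1/2)_+,&\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$
Theorems 1 and 2 give the following limits for the minimax regret divided by $\bar R_M$.

| Arms | Grid | Limit |
|---|---|---|
| independent | deterministic static, any $2\le M\le T$ | $g_K$ |
| independent | randomized static | $\mathsf C_M\,g_K$ |
| independent | dynamic, $M\ge3$ | $(\rho/\beta)^{\omega_M}\,\mathsf C_M\,g_K$ |
| worst-case correlation, $s,K\to\infty$ | randomized static or dynamic | $\sim\mathsf F_M\mathsf C_M\sqrt{2\log K}$ |

In the last three rows $M$ is fixed. The third row is exact under condition (4) below. Otherwise it is a lower bound, which we match within a factor $2^{1/4}$.

The lower bounds rest on two ingredients. The first is an information bound showing that adaptive choice among $K$ arms does not lower the sharp threshold for recovering or for detecting a sparse signal. The second is an explicit least favorable distribution of signal strengths.

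### 1.2 Managerial Insights

A weak sparse effect stays almost invisible until a critical sample size and is then learned abruptly. Against a deterministic grid, the worst effect is one whose critical size falls just after a review date. Randomizing the dates protects against this.

With four batches, the optimal static design draws one uniform $U$ and reviews at suitable multiples of $U^{14}$, $U^6$ and $U^2$. Since $\mathsf C_2\approx0.69$, $\mathsf C_3\approx0.55$ and $\mathsf C_4\approx0.48$, it halves the worst-case expected regret.

A dynamic grid can also notice that an effect exists before it can locate it. For $M=4$, $d=T$ and $s=T^{0.45}$, this lowers the factor from $0.48$ to $0.30$. These figures are asymptotic, and our error terms decay only logarithmically.

### 1.3 Other Related Work

The grid recursion comes from Perchet et al. (2016). Han et al. (2020) studied static grids with independent Gaussian arms, and Zhang et al. (2021) treated general low-dimensional contexts. Gao et al. (2019), Jiang and Ma (2024) and Ma et al. (2026) show in other models that adaptive grids do not change the rate. These works do not identify leading constants. Singhvi et al. (2026) compute exact Bayes regret for Gaussian bandits with horizon proportional to dimension. Our correlated instance refines the multiscale construction of Ren and Zhou (2020).

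For nonadaptive regression, the sharp risk $2s\log(d/s)/n$ appears in Su and Candès (2016) and Guo et al. (2024), and the abrupt onset of recovery in Reeves et al. (2019). The boundary $\rho$ is due to Ingster (1997) and Donoho and Jin (2004). It was carried to regression by Ingster et al. (2010), whose test statistic we adapt, and by Arias-Castro et al. (2011). Those lower bounds do not apply directly here, since adaptive designs can move the boundary (Haupt et al., 2011).

Our estimator follows the screen-then-refit approach of Fan and Lv (2008) and Wasserman and Roeder (2009). Random schedules are classical in online bidding (Chrobak et al., 2008). Kong et al. (2020) showed that the optimal value of a contextual bandit can be estimated before a good policy can be learned.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and $v_S$ for $v$ with the coordinates outside $S$ set to zero. Limits are taken as $T\to\infty$ with $K\ge2$ fixed. A parameter $\epsilon\in(0,1/10)$ is fixed and sent to zero last. Constants $C,c>0$ and $o(\cdot)$ terms may depend on fixed quantities, but are uniform over instances and algorithms. The notation $O(\epsilon)$ hides an absolute constant.

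### 2.1 Sparse Linear Contextual Bandits

In round $t\le T$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, chooses $a_t$, and earns $y_t=x_t^\top\theta+\xi_t$, where $x_t:=x_{t,a_t}$. We write $x_{tj}$ for the $j$th coordinate of $x_t$. The parameter satisfies $\|\theta\|\le1$ and $\|\theta\|_0\le s$, with $s$ known. The noise is iid, centered, 1-sub-Gaussian and independent of the contexts. Its law is unknown. The regret is $\sum_t(\max_a x_{t,a}^\top\theta-x_t^\top\theta)$.

### 2.2 Assumptions

**Assumption 1 (Gaussian features).** Contexts are iid over rounds. Within a round, the $d$ vectors $(x_{t,a,j})_{a\le K}$, $j\le d$, are independent centered Gaussian vectors with unit variances.

The arms are *independent* if all $Kd$ entries are independent.

**Assumption 2 (Sparsity in high dimension).** $d=T^{\delta+o(1)}$ and $s=d^{1-\beta+o(1)}$, where $\delta>0$, $0<\beta\le1$ and $\delta(1-\beta)<1$.

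**Remark 1.** These instances satisfy the four assumptions of Ren and Zhou (2020), with covariate diversity following from their Lemma 1(2). Our lower bounds therefore limit any improvement of their upper bound.

### 2.3 Batch Learning

An algorithm uses a grid $0=t_0<t_1\le\dots\le t_M=T$ and sees the rewards of a batch only at its end. The grid is

- *fixed* if it is deterministic;
- *static* if it is drawn at random before the first round;
- *dynamic* if each $t_{m+1}$ is chosen, possibly at random, at time $t_m$.

Let $R^{\rm fix}\ge R^{\rm sta}\ge R^{\rm dyn}$ be the corresponding minimax expected regrets for independent arms, with the supremum over $\theta$ and the noise law. A subscript "cor" adds a supremum over all context laws in Assumption 1. Let $\mathcal F_n$ be generated by the algorithm's random seed and the contexts and rewards of rounds $1,\dots,n$, whether or not the rewards have been revealed.

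## 3 Fundamental Limits: Sharp Lower Bounds

**Theorem 1.** Under Assumptions 1 and 2:

(a) For any sequence $2\le M\le T$, $\ R^{\rm fix}\ge(1-o(1))\,g_K\bar R_M$.

(b) For fixed $M\ge2$, $\ R^{\rm sta}\ge(1-o(1))\,\mathsf C_Mg_K\bar R_M$.

(c) For fixed $M\ge3$ and $\beta>1/2$, $\ R^{\rm dyn}\ge(1-o(1))\,(\rho/\beta)^{\omega_M}\mathsf C_Mg_K\bar R_M$.

(d) For fixed $M\ge2$ and $s\to\infty$,
$$\liminf_{K\to\infty}\ \liminf_{T\to\infty}\ \frac{R^{\rm dyn}_{\rm cor}}{\sqrt{2\log K}\,\bar R_M}\ge\mathsf F_M\mathsf C_M .$$

**Proof outline.** Section 3.1 shows that a flat sparse signal cannot be recovered, or even detected, before explicit times. Section 3.2 constructs a weighted family of such times that no grid can avoid. Section 3.3 converts a badly placed batch into regret, and Section 3.4 combines these steps.

### 3.1 Recovery and detection under adaptive arm choice

Everything follows from a bound for one additional nonzero coordinate. Its proof is in Appendix B.

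**Lemma 1.** Fix $r>0$ and $\alpha\in(0,1]$. Let $\mathcal J\subseteq[d]$ have size $p\ge cd$, and suppose that $n\ge T^c$, $\sigma\to1$ and $n\mu^2\le(2r+o(1))\log d$. For any algorithm and any $\theta_0$, consider the following laws on $\mathcal F_n$:

- $P_j$, for $j\in\mathcal J$, with parameter $\theta_0+\mu e_j$ and noise $\mathcal N(0,\sigma^2)$;
- $P_0$, with parameter $\theta_0$ and noise $\mathcal N(0,\sigma^2+\mu^2)$.

Put $\zeta=d^{\alpha r-\alpha/(1+\alpha)}$. Then:

(i) If $h_j\in[0,1]$ are $\mathcal F_n$-measurable and $\sum_jh_j\le s$, then $p^{-1}\sum_jE_jh_j\le s^{\alpha/(1+\alpha)}\zeta d^{o(1)}$.

(ii) $\mathsf{TV}(p^{-1}\sum_jP_j,\,P_0)\le\zeta d^{o(1)}$.

A *flat prior* on a block $\mathcal J$ of at least $cd$ coordinates sets $\theta_{\mathcal J}=\mu\mathbf 1_S$. Here $S$ is a uniform subset of $\mathcal J$ of size $s'\le s$, independent of the rest of $\theta$. Let $P_{\rm null}$ denote the instance with $\theta=0$ and noise $\mathcal N(0,1)$.

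**Lemma 2.** Take a flat prior, Gaussian noise with variance tending to one, and $n\ge T^c$.

(i) If $n\mu^2\le2(1-\epsilon)L$, then $\bar\theta_n:=E[\theta_{\mathcal J}\mid\mathcal F_n]$ satisfies $E\|\bar\theta_n\|^2=o(s'\mu^2)$.

(ii) Let $\beta>1/2$, $\mathcal J=[d]$ and $s'=s$, and let the noise variance be $1-s\mu^2$. If $n\mu^2\le2(1-\epsilon)(\rho/\beta)L$, then the law on $\mathcal F_n$ is within $o(1)$ of $P_{\rm null}$ in total variation.

*Proof.* (i) Let $h_j=P(j\in S\mid\mathcal F_n)$, and let $J$ be a uniform element of $S$. Then $E\|\bar\theta_n\|^2=\mu^2\sum_jEh_j^2=s'\mu^2Eh_J$. Condition on $\theta-\mu e_J$ and apply Lemma 1(i) with $r=(1-\epsilon)\beta$ and $\alpha=\epsilon$. This gives
$$Eh_J\le d^{\,\epsilon\beta(1-\epsilon-1/(1+\epsilon))+o(1)}\to0.$$

(ii) Interpolate through flat priors of sparsity $k=0,\dots,s$, with noise variance $1-k\mu^2$. Condition on the first $k$ support points and apply Lemma 1(ii) with $r=(1-\epsilon)\rho$. Consecutive laws are then within $\zeta d^{o(1)}$ of each other. The total distance $s\zeta d^{o(1)}$ vanishes if
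$$r<\frac{(1+\alpha)\beta-1}{\alpha(1+\alpha)}.$$
The right side equals $\rho$ at $\alpha=1$ when $\beta\le3/4$. It equals $\rho$ at $\alpha=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ when $3/4<\beta<1$. For $\beta=1$, take $\alpha=\epsilon$. ∎

### 3.2 Construction of the least favorable scales

Fix $M$ and put $A_m=2^{M-m+1}-1$. Thus $A_1=N$, $A_M=1$ and $A_m-1=2A_{m+1}$. For a constant $\kappa>0$, let $\psi_m=\kappa\psi$ for $m\le M-2$, and let $\psi_{M-1}=\psi$. Given budgets $B_0,B$, define
$$T_1=NB_0,\qquad T_{m+1}=A_{m+1}B\sqrt{T_m/\psi_m}.\tag{1}$$
Raising the equation for $T_{m+1}$ to the power $2^m$ and multiplying shows that $T_M=T$ exactly when $(B_0B^{N-1})^{1/N}=\kappa^{\omega_M}\mathsf C_M\bar R_M$. We use two solutions:

- *equal budgets*: $B_0=B=\kappa^{\omega_M}\mathsf C_M\bar R_M$;
- *unequal budgets*: $\kappa=1$, $B_0=R/\sqrt N$ and $B=R\sqrt{1-1/N}$, where $R=\mathsf F_M\mathsf C_M\bar R_M$.

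In both cases, with $T_0:=\psi$,
$$T_{m+1}/T_m\asymp(T/\psi)^{2^{M-1-m}/N}\ge T^c\qquad(0\le m<M).\tag{2}$$

**Lemma 3.** There are finitely many triples $(m_i,\eta_i,w_i)\in[M-1]\times(0,1)\times(0,\infty)$, $i\ge1$, depending only on $M$ and $\epsilon$, with the following property. Set $w_0=1$ and
$$f_0(z)=Nz_1,\qquad f_i(z)=A_{m_i+1}\,\eta_i^{-1/2}\,z_{m_i+1}\,\mathbf 1\{z_{m_i}\le\eta_i\}.$$
Then $\sum_{i\ge0}w_i\le N$, and $\sum_{i\ge0}w_if_i(z)\ge(1-\epsilon)N$ for all $z\in[0,1]^M$ with $z_M=1$.

*Proof.* Put $p_m(u)=u^{A_m-1}$ and $\Pi_0=1$. For $1\le m<M$ define
$$\pi_m=\frac{p_m'\,\Pi_{m-1}}{p_{m+1}},\qquad\Pi_m(u)=\int_u^1\pi_m,\qquad\Psi_m(u)=\int_0^up_{m+1}\pi_m.$$
These are polynomials, nonnegative on $[0,1]$, and $\Psi_1=p_1$. Since $p_{m+1}$ is nondecreasing,
$$\Psi_m(u)+p_{m+1}(u')\Pi_m(u)\ge\int_0^1p_{m+1}(v\wedge u')\,\pi_m(v)\,dv,$$
with equality when $u=u'$. By Fubini's theorem the right side is $\Psi_{m+1}(u')$ for $m\le M-2$. For $m=M-1$ it is $\Pi_{M-1}(0)$. Telescoping gives, for all $u_1,\dots,u_M\in[0,1]$,
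$$p_1(u_1)+\sum_{m=1}^{M-1}p_{m+1}(u_{m+1})\Pi_m(u_m)\ge\Pi_{M-1}(0),\tag{3}$$
with equality when all $u_m$ agree.

Let $I_m=\int_0^1p_{m+1}\Pi_m$. Then $I_0=1/N$, and integration by parts gives $I_m=\frac{A_m-1}{A_{m+1}}I_{m-1}=2I_{m-1}$. Integrating (3) along the diagonal therefore yields $\Pi_{M-1}(0)=\sum_{m=0}^{M-1}2^m/N=1$.

Approximate each $\Pi_m$ from below, within $\epsilon/M$, by a step function $\sum_{i:m_i=m}\gamma_i\mathbf 1\{u\le v_i\}$ with $\gamma_i>0$ and $v_i\in(0,1)$. Set $\eta_i=p_m(v_i)$ and
$$w_i=N\gamma_i\sqrt{\eta_i}/A_{m+1}=N\gamma_i\int_0^{v_i}p_{m+1}.$$
The weights with $m_i=m$ sum to at most $NI_m=2^m$. Substituting $z_m=p_m(u_m)$ in (3) proves the claim. ∎

From now on, $f_i$ is evaluated at the algorithm's rescaled grid $z_m=\min\{1,t_m/T_m\}$.

### 3.3 Regret from a badly placed batch

Suppose that on a block $\mathcal J$ the arms offer $K'$ independent standard Gaussian vectors. Its *block regret* is $\sum_t(\max_ax_{t,a}^\top\theta_{\mathcal J}-x_t^\top\theta_{\mathcal J})$.

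**Lemma 4.** Let $\kappa\le1$, $i\ge1$ and $m=m_i$. Give the block a flat prior with $\mu^2=(1-\epsilon)\psi_m/(s\eta_iT_m)$, and take Gaussian noise with variance tending to one. Every dynamic algorithm has expected block regret at least
$$g_{K'}\sqrt{(1-\epsilon)s'/s}\;B\,(Ef_i-o(1)).$$

*Proof.* Let $n=\lfloor\eta_iT_m\rfloor$ and $\Delta=\mu\sqrt{s'}$. The event $\{t_m\le n\}$ belongs to $\mathcal F_n$, and on it $t_{m+1}$ is $\mathcal F_n$-measurable. On this event, an action at a time $t\in(n,t_{m+1}]$ depends only on $\mathcal F_n$ and on later contexts, which are independent of $(\theta,\mathcal F_n)$. Its conditional block reward is thus at most $g_{K'}\|\bar\theta_n\|$, while the oracle earns $g_{K'}\Delta$.

Sum over $n<t\le t_{m+1}\wedge T_{m+1}$. By Lemma 2(i) and $n=o(T_{m+1})$, the expected block regret is at least
$$g_{K'}\Delta T_{m+1}\big(E[z_{m+1}\mathbf 1\{z_m\le\eta_i\}]-o(1)\big).$$
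Now substitute (1). ∎

The first batch is simpler. If $\theta=\pm e_1$ with a random sign, independent arms give regret at least $g_KEt_1\ge g_KB_0Ef_0$.

### 3.4 Proof of Theorem 1

**(a)** Let $T_1'=\bar R_M$ and $T'_{m+1}=\bar R_M\sqrt{T_m'/\psi}$, so that $T_M'=T$. If $t_1\ge T_1'$, use the first-batch bound. Otherwise some $m$ has $t_m\le T'_m$ and $t_{m+1}\ge T'_{m+1}$.

Take standard Gaussian noise and the flat prior on $[d]$ with $\Delta^2=s\mu^2=(1-\epsilon)\psi/T_m'$. Let $n=\lfloor T_m'\rfloor$. As in Lemma 4, each round $t\le t_{m+1}$ costs at least $g_K(\Delta-E\|\bar\theta_{n\wedge(t-1)}\|)$. By Jensen's inequality and Lemma 2(i), this is $(1-o(1))g_K\Delta$. Finally, $\Delta T'_{m+1}=\sqrt{1-\epsilon}\,\bar R_M$.

**(b)** Use equal budgets with $\kappa=1$, and apply Lemma 4 with $\mathcal J=[d]$ and $s'=s$. The worst-case regret is at least $\sqrt{1-\epsilon}\,g_KB(Ef_i-o(1))$ for each $i\ge0$. A static grid has the same law under every prior, so Lemma 3 gives an $i$ with $Ef_i\ge1-\epsilon$.

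**(c)** Use equal budgets with $\kappa=\rho/\beta$, and give each flat prior the noise variance $1-s\mu^2$. We compare each expectation with its value under $P_{\rm null}$.

The law of $f_0$ does not depend on the instance. If $m_i\le M-2$, then $f_i$ is bounded and $\mathcal F_{\lfloor\eta_iT_{m_i}\rfloor}$-measurable. Lemma 2(ii) gives $Ef_i=E_{\rm null}f_i+o(1)$.

If $m_i=M-1$, replace $f_i$ by the smaller function $f_i\mathbf 1\{t_{M-2}\le T_{M-2}\}$. This is $\mathcal F_{\lfloor T_{M-2}\rfloor}$-measurable, and $T_{M-2}\mu^2=o(1)$ by (2). So Lemma 2(ii) applies again.

The inequality in Lemma 3 survives this replacement. Indeed, when $t_{M-2}>T_{M-2}$, apply it with $z_{M-1}$ changed to $1$. The terms with $m_i\ge M-2$ then vanish and the others are unchanged. Taking expectations under $P_{\rm null}$, we conclude as in (b).

**(d)** Use unequal budgets, and place all the scales in one instance. Block $0$ is a single coordinate with value $\pm(1-\epsilon)$ and a random sign. Divide the other coordinates evenly among the indices $i\ge1$. Give block $i$ an independent prior from Lemma 4, with $s_i=\lfloor(s-1)w_i/(N-1)\rfloor$. These blocks have norm $o(1)$ by (2), so $\theta$ is admissible. The noise is standard Gaussian.

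In every round draw $K_i=\lfloor K^{w_i/N}\rfloor$ independent Gaussian vectors for block $i$. An arm consists of one choice for each block. There are at most $K$ such arms, and we duplicate one to reach $K$. Assumption 1 holds, and the regret is the sum of the block regrets.

As $K\to\infty$, $g_{K_i}\sim\sqrt{2(w_i/N)\log K}$. In the stated order of limits, the regret divided by $\sqrt{2\log K}$ is therefore at least $1-\epsilon-o(1)$ times
$$\frac{B_0}{\sqrt N}Ef_0+\sum_{i\ge1}\frac{w_iB}{\sqrt{N(N-1)}}Ef_i=\frac RN\sum_{i\ge0}w_iEf_i\ge(1-\epsilon)R.$$
All these expectations refer to the same prior, so the argument covers dynamic grids. ∎

## 4 Achievable Guarantees: Matching Upper Bounds

### 4.1 Screening Batch Greedy Learning

**Algorithm 1 (SBG, on a given grid).** The first $n_0=\lfloor\epsilon t_1\rfloor$ rounds are *pilot rounds*. The last $\lfloor\epsilon(t_m-t_{m-1})\rfloor$ rounds of batch $m$ are *fitting rounds*. All others are *screening rounds*, and $n_m$ is their number up to $t_m$. Start with $S_0=\emptyset$ and $\hat\theta_0=0$. For $m=1,2,\dots$:

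1. Throughout batch $m$, play the arm of lowest index maximizing $x_{t,a}^\top\hat\theta_{m-1}$.
2. If $m=1$, average $x_ty_t$ over the pilot rounds. Set the entries of magnitude at most $\log T/\sqrt{n_0}$ to zero, and call the result $\check\theta$.
3. Obtain $S_m$ by adding to $S_{m-1}$ every $j$ for which
$$\Big|\sum_{\text{screening }t\le t_m}\big[x_{tj}(y_t-x_t^\top\check\theta)+\check\theta_j\big]\Big|\ge(1+\epsilon)\sqrt{2Ln_m}.$$
4. Fit least squares on the coordinates $S_m$, using the fitting rounds of batch $m$. Project the result onto the unit ball to obtain $\hat\theta_m$.

The *random grid* draws $U$ uniformly from $[\epsilon,1]$ and sets $t_m=\lceil T_mU^{A_m-1}\rceil$, with $T_m$ from (1).

To state the guarantee for dynamic grids, put
$$\lambda=\lim\frac{2\log(T/s)}{N\log d}.$$
Let $\bar\rho=0$ if $\beta\le1/2$. Otherwise let
$$\bar\rho=\big(\sqrt{2\beta-1+2\chi_*}-\sqrt{\chi_*}\big)^2,\qquad\chi_*=\min\{\beta-\tfrac12,\,1-\beta,\,\lambda\}.$$

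**Theorem 2.** Under Assumptions 1 and 2:

(a) For any sequence $2\le M\le T$, $\ R^{\rm fix}\le(1+o(1))\,g_K\bar R_M$.

(b) For fixed $M\ge2$, $\ R^{\rm sta}\le(1+o(1))\,\mathsf C_Mg_K\bar R_M$.

(c) For fixed $M\ge3$, $\ R^{\rm dyn}\le\big((\bar\rho/\beta)^{\omega_M}+o(1)\big)\mathsf C_Mg_K\bar R_M$.

(d) For fixed $M\ge2$, $\ R^{\rm sta}_{\rm cor}\le(1+o(1))\,\mathsf F_M\mathsf C_M\sqrt{2\log K}\,\bar R_M$.

**Remark 2.** Substitution shows that $\bar\rho=\rho$ whenever
$$\lambda\ge\min\{\beta-\tfrac12,\,1-\beta\}.\tag{4}$$
For $M=3$ and $d=T$, this covers every sparsity exponent $1-\beta$ outside $(2/9,3/10)$. For $\beta>1/2$, the expression defining $\bar\rho$ decreases in $\chi_*$ on $[0,\beta-1/2]$. Hence $\rho\le\bar\rho\le2\beta-1\le2\rho$, and the two dynamic bounds always agree within a factor $2^{\omega_M}<2^{1/4}$.

**Corollary 1.** With independent arms, the fully online minimax regret is $(1+o(1))\,g_K\sqrt{2Ts\log(d/s)}$. For fixed $M\ge2$, $R^{\rm dyn}\sim R^{\rm sta}$ if and only if $M=2$ or $\beta=1$.

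*Proof.* Take $M=T$ in part (a) of both theorems. Two-batch grids are always static. For $M\ge3$, note that $\rho=1$ if $\beta=1$, while $\bar\rho<\beta$ if $\beta<1$. ∎

### 4.2 Regret Analysis

#### 4.2.1 Charging regret to undiscovered coordinates

Let $V(v)=E\max_ax_{t,a}^\top v$, and let $b$ be the mean context of the optimal arm. Then $V(\theta)=b^\top\theta$, and $b^\top v\le V(v)\le\sqrt{2\log K}\,\|v\|$ for every $v$. Hence $\|b\|\le\sqrt{2\log K}$. For independent arms, $b=g_K\theta/\|\theta\|$. We may assume $\theta\ne0$, since otherwise there is no regret.

For $j$ in the support of $\theta$, put $\tau_j=2(1+9\epsilon)L/\theta_j^2$. The next lemma is proved in Appendix C.

**Lemma 5.** Run SBG on a fixed grid with at most $\log T$ batches. Suppose that $t_1\ge sT^c$, and that $t_m\ge(1+\epsilon)t_{m-1}$ for every batch but the last. For $m\ge1$, each round of batch $m+1$ has expected regret at most
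$$\sum_{j:\theta_j\ne0}|b_j\theta_j|\,\mathbf 1\{t_m\le\tau_j\}+C\sqrt{s/t_m}.$$

#### 4.2.2 Static grids: parts (a), (b) and (d)

For the random grid, integration over $U$ gives
$$Et_1\le(1+O(\epsilon))B_0,\qquad E[t_{m+1}\mathbf 1\{t_m\le\tau\}]\le(1+O(\epsilon))B\sqrt{\tau/\psi_m}.\tag{5}$$
The second expectation vanishes unless $\tau\ge cT_m$. If $\tau\ge cT_{m+1}$, it is at most $T_{m+1}+1=o(B\sqrt{\tau/\psi})$, by (1) and (2). So in a sum over $m$, only the last nonzero term matters. For $\kappa=1$ we obtain
$$D(\tau):=\sum_{m\ge1}E[(t_{m+1}-t_m)\mathbf 1\{t_m\le\tau\}]\le(1+O(\epsilon))B\sqrt{\tau/\psi}\;\mathbf 1\{\tau\ge\psi T^c\}.\tag{6}$$

For part (a), use instead $t_1=\lceil\bar R_M\rceil$ and $t_{m+1}=T\wedge\lceil(1+\epsilon)\bar R_M\sqrt{t_m/\psi}\rceil$. This grid dominates the sequence $T_m'$ of Section 3.4, so it reaches $T$ within $M$ steps. Since $\bar R_M\ge\sqrt{T\psi}$, it also does so within $\log_2\log T+C$ steps, and it meets the conditions of Lemma 5. By telescoping, it satisfies (6) with $B_0=B=\bar R_M$.

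For either grid, the last term in Lemma 5 contributes at most $CB\log\log T/\sqrt L=o(B)$ in total. Let $\mathcal W$ be the set of support coordinates with $\tau_j\ge\psi T^c$. Then $\|\theta_{\mathcal W}\|=o(1)$. Also $|\theta_j|\sqrt{\tau_j/\psi}=\sqrt{(1+9\epsilon)/s}$. By Cauchy–Schwarz, the expected regret is at most
$$b^\top\theta\,Et_1+\sum_j|b_j\theta_j|D(\tau_j)+o(B)\le(1+O(\epsilon))\big(B_0\,b^\top\theta+B\|b_{\mathcal W}\|\big)+o(B).$$

For independent arms and $B_0=B$, the bracket equals
$$g_KB\big(\|\theta\|+\|\theta_{\mathcal W}\|/\|\theta\|\big)\le g_KB(1+\|\theta_{\mathcal W}\|),$$
because $\|\theta_{\mathcal W}\|\le\|\theta\|\le1$. This proves (a) and (b).

For general arms, $b^\top\theta\le\|b_{\mathcal W^c}\|+o(1)$. The bracket is then at most $\|b\|\sqrt{B_0^2+B^2}+o(B)$. Unequal budgets give (d). ∎

#### 4.2.3 Dynamic grids: part (c)

The case $\beta=1$ follows from (b), so let $\beta<1$. We need a test that detects signals above the boundary and ignores much smaller ones. It is constructed in Appendix C.

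**Lemma 6.** Let $r>\bar\rho$ and $n\ge sT^c$. There is a test based on $n$ plays of arm 1 that, with probability $1-o(1/T)$, raises an alarm if $n\|\theta\|^2\ge2rs\log d$ and stays silent if $n\|\theta\|^2\le sd^{-\lambda+o(1)}$.

**Algorithm 2.** Fix $\kappa>\bar\rho/\beta$ and $r\in(\bar\rho,\kappa\beta)$. Draw the random grid with equal budgets.

1. Play arm 1, and apply the test to all data so far at each of $t_1,\dots,t_{M-2}$.
2. If the first alarm occurs at $t_m$, treat the past as the first batch of SBG. Continue on the grid $(t_m,\lceil t_{m+1}/\sqrt L\rceil,\dots,\lceil t_{M-1}/\sqrt L\rceil,T)$.
3. If no alarm occurs, continue as SBG on the grid $(t_{M-1},T)$.

This uses $M$ batches. Call the first batch of the resulting SBG run the *waiting period*. Given $U$, there are $M-1$ possible continuations. Each agrees with SBG on a fixed grid, on the event that it is selected. Regret is nonnegative, so Lemma 5 bounds its contribution without conditioning on that event. Recall that $T\sqrt{\psi/T_{M-1}}=B$.

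*Case 1: $\|\theta\|\le L\sqrt{\psi/T_{M-1}}$.* By (2), $t_m\|\theta\|^2\le sd^{-\lambda+o(1)}$ for $m\le M-2$. Alarms therefore contribute $o(1)$. Waiting costs at most $CT_{M-1}\|\theta\|=o(B)$. By Lemma 5, (5) and Cauchy–Schwarz, the last batch costs at most $(1+O(\epsilon))g_KB$.

*Case 2: $\|\theta\|>L\sqrt{\psi/T_{M-1}}$.* Lemma 5 bounds the regret per round after a review at time $t$ by $C\sqrt{\psi/t}$. Each shortened batch thus costs at most $CBL^{-1/4}$.

The last batch starts at a time $t'\ge cT_{M-1}/\sqrt L$. Since $b=g_K\theta/\|\theta\|$, it costs at most
$$CT\Big(\frac{\psi}{t'\|\theta\|}+\sqrt{\frac s{t'}}\Big)\le CB(L^{-1/2}+L^{-1/4})=o(B).$$

It remains to bound the waiting cost. Put $\tau=\kappa\psi/\|\theta\|^2$. By Lemma 6, this cost is at most
$$g_K\|\theta\|\Big(Et_1+\sum_{m=1}^{M-2}E[t_{m+1}\mathbf 1\{t_m\le\tau\}]\Big)+o(1).$$
As in (6), the sum is at most $(1+O(\epsilon))B/\|\theta\|$, and it vanishes unless $\|\theta\|\le T^{-c}$. The waiting cost is therefore at most $(1+O(\epsilon))g_KB$.

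Letting $\epsilon\downarrow0$ and $\kappa\downarrow\bar\rho/\beta$ proves (c). ∎

## 5 Discussion

For Gaussian features, Theorems 1 and 2 show how far the bounds of Ren and Zhou (2020) can be tightened. Their conclusion that static grids suffice holds even for the leading constant when there are many correlated arms, provided that the grid is randomized. For independent arms it fails at that precision once $M\ge3$ and $\beta<1$.

**The remaining window.** When (4) fails, we only bracket the dynamic constant. The difficulty is that a few large coordinates of negligible total norm can trigger the usual detection test. Our test must ignore them, and we do not claim that it does so optimally.

**Other extensions.** We have not determined the constant for correlated features, or for a fixed number of correlated arms. It would also be useful to know whether a suitably tuned LASSO can replace the screening step.

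## References

- Arias-Castro, E., Candès, E. and Plan, Y. (2011). Global testing under sparse alternatives. *Ann. Statist.* 39.
- Chrobak, M., Kenyon, C., Noga, J. and Young, N. (2008). Incremental medians via online bidding. *Algorithmica* 50.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *JRSS B* 70.
- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. arXiv:1904.01763.
- Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
- Han, Y. et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- Haupt, J., Castro, R. and Nowak, R. (2011). Distilled sensing. *IEEE Trans. Inform. Theory* 57.
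- Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.
- Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
- Ma, C., Chen, K. and Scarlett, J. (2026). Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Ren, Z. and Zhou, Z. (2020). Dynamic batch learning in high-dimensional sparse linear contextual bandits. arXiv:2008.11918.
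- Singhvi, P., Zou, Y. and Bhattacharjee, A. (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
- Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37.
- Zhang, Z., Ji, X. and Zhou, Y. (2021). Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.

## Appendix A: Auxiliary Results

For every nonnegative $f$ and every rule for choosing the arm,
$$f(x_t)\le\sum_af(x_{t,a}).\tag{7}$$
Thus the chosen context has sub-Gaussian norm at most $C$. For a unit vector $v$, a union bound gives $\min_a|v^\top x_{t,a}|\ge1/(2K)$ with probability at least $1/2$. Its second-moment matrix is therefore at least $I/(8K^2)$.

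Besides Bernstein's inequality, we use the following result (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Take $n$ iid vectors in $\mathbb R^k$ with sub-Gaussian norm at most $C$. For each $\eta>0$ there is $c=c(C,\eta)>0$ such that, if $k\le cn$, their empirical second-moment matrix is within $\eta$ of its mean in operator norm with probability at least $1-2e^{-cn}$.

## Appendix B: Proof of Lemma 1

Put $\nu=\mu/\sqrt{\sigma^2+\mu^2}$ and $Y_t=(y_t-x_t^\top\theta_0)/\sqrt{\sigma^2+\mu^2}$. Given the past and the current contexts, $Y_t$ is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\nu x_{tj},1-\nu^2)$ under $P_j$. Let $\ell(x_{tj},Y_t)$ be the ratio of the second density to the first. The likelihood ratio is $\Lambda_{j,t}=\prod_{u\le t}\ell(x_{uj},Y_u)$.

**Few coordinates can be oversampled.** Let $v_{tj}=E[x_{tj}^2\mid\mathcal F_{t-1}]$. This is the same function of the history under every law. For a unit vector $w$, Cauchy–Schwarz and (7) give $\sum_jw_j(v_{tj}-1)\le\sqrt{2K}$. Hence $\sum_j(v_{tj}-1)^2\le2K$.

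Let $n_j$ be the largest $t\le n$ with $\sum_{u\le t}(v_{uj}-1)_+\le n/\log d$. It is a stopping time because $v_{tj}$ is predictable. By the triangle inequality, the vector $\big(\sum_{u\le n}(v_{uj}-1)_+\big)_j$ has norm at most $n\sqrt{2K}$. So on every history,
$$\#\{j:n_j<n\}\le2K\log^2d.\tag{8}$$

**A moment bound.** Put $k_\alpha=\alpha(1+\alpha)/2$. For standard normal $Y$, a Gaussian integral gives
$$E\,\ell(x,Y)^{1+\alpha}=\frac{\exp\big(k_\alpha\nu^2x^2/(1+\alpha\nu^2)\big)}{(1-\nu^2)^{\alpha/2}(1+\alpha\nu^2)^{1/2}}\le\exp(k_\alpha\nu^2x^2+C\nu^4).$$
Use $e^u\le1+u+u^2e^u$ for $u\ge0$, and bound the last term by (7). This yields
$$E_0[\ell(x_{tj},Y_t)^{1+\alpha}\mid\mathcal F_{t-1}]\le\exp(k_\alpha\nu^2v_{tj}+C\nu^4).$$
We have $\sum_{t\le n_j}v_{tj}\le n(1+1/\log d)$ and $n\nu^4\to0$. Optional stopping therefore gives, for every stopping time $\tau\le n_j$,
$$E_0\Lambda_{j,\tau}^{1+\alpha}\le\mathcal M:=d^{\alpha(1+\alpha)r+o(1)}.\tag{9}$$

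**Part (i).** Put $\tilde h_j=\mathbf 1\{n_j<n\}+h_j\mathbf 1\{n_j=n\}$. This variable is $\mathcal F_{n_j}$-measurable, so $E_jh_j\le E_j\tilde h_j=E_0[\Lambda_{j,n_j}\tilde h_j]$. Hölder's inequality, (8) and (9) give
$$\frac1p\sum_jE_j\tilde h_j\le\mathcal M^{\frac1{1+\alpha}}\Big(\frac{s+2K\log^2d}p\Big)^{\frac\alpha{1+\alpha}},$$
which proves (i). The same calculation with $h_j=0$ gives
$$\frac1p\sum_jP_j(n_j<n)\le\zeta d^{o(1)}.\tag{10}$$

**Part (ii).** Let $H=(p\mathcal M)^{1/(1+\alpha)}$, and let $n_j'$ be the minimum of $n_j$ and the first time $\Lambda_{j,t}>H$. Let $P_j'$ have density $\Lambda_{j,n_j'}$ with respect to $P_0$. It agrees with $P_j$ on $\{n_j'=n\}$, so (9) gives
$$\mathsf{TV}(P_j,P_j')\le P_j(n_j<n)+E_0[\Lambda_{j,n_j'}\mathbf 1\{\Lambda_{j,n_j'}>H\}]\le P_j(n_j<n)+\mathcal MH^{-\alpha}.$$
By (10) and the choice of $H$, the average over $j$ is at most $\zeta d^{o(1)}$.

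It remains to compare $p^{-1}\sum_jP_j'$ with $P_0$. The $P_0$-martingale $p^{-1}\sum_j\Lambda_{j,t\wedge n_j'}$ has increments
$$\frac1p\sum_jw_{tj}\big(\ell(x_{tj},Y_t)-1\big),\qquad w_{tj}=\Lambda_{j,t-1}\mathbf 1\{n_j'\ge t\}\le H.$$
The function $\ell$ is the density of a normal pair with correlation $\nu$, relative to an independent pair. So for a fixed arm $a$, the variables $\ell(x_{t,a,j},Y_t)-1$ are independent and centered given $Y_t$. Each has second moment $\nu^2/(1-\nu^2)$.

By (7), the conditional variance of the increment is at most $C\nu^2p^{-2}\sum_jw_{tj}^2$. By (9), $E_0w_{tj}^2\le H^{1-\alpha}\mathcal M$. The terminal variance is thus at most
$$Cn\nu^2H^{1-\alpha}\mathcal M/p\le\zeta^2d^{o(1)}.$$
Its square root bounds the remaining total variation distance. ∎

## Appendix C: Proofs of the Lemmas in Section 4

### C.1 Proof of Lemma 5

**Pilot.** The pilot rounds use arm 1. By Bernstein's inequality, with probability $1-o(1/T)$ every entry of the pilot average is within $\log T/\sqrt{n_0}$ of its mean $\theta_j$. Then $e=\theta-\check\theta$ satisfies $\|e\|\le2\sqrt{s/n_0}\,\log T=o(1)$. The failure event contributes $o(1/T)$ per round. We condition on a successful pilot.

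**Screening.** Actions in batch $m$ depend only on the coordinates in $S_{m-1}$. By Assumption 1, the other coordinates of $x_t$ are independent standard normals, independent of $(x_t)_{S_{m-1}}$. So for $j\notin S_{m-1}$, the summand in Step 3 equals $\theta_j+X_{tj}$, where
$$X_{tj}=x_{tj}(\xi_t+x_t^\top e)-e_j.$$
Conditionally on the past, $X_{tj}$ has mean zero, variance at most $1+o(1)$, and sub-exponential norm at most $C$. Its conditional moment generating function at $u=o(1)$ is thus at most $\exp((1+o(1))u^2/2)$.

Let $Z_{mj}$ be the sum of $X_{tj}$ over the screening rounds up to $t_m$, stopped when $j$ is selected. Chernoff's bound gives
$$P\big(|Z_{mj}|\ge(1+\epsilon)\sqrt{2Ln_m}\big)\le2e^{-(1+\epsilon)L}.$$
Summing over the zero coordinates and the batches,
$$E|S_m|\le s+2d\,(s/d)^{1+\epsilon}\log T\le2s.$$

Now suppose $t_m>\tau_j$. Since $n_m\ge(1-2\epsilon)t_m$ and $(1-2\epsilon)(1+9\epsilon)\ge(1+\epsilon)^4$, we have $n_m|\theta_j|\ge(1+\epsilon)^2\sqrt{2Ln_m}$. So $j\notin S_m$ forces $|Z_{mj}|\ge\epsilon n_m|\theta_j|/2$. As $E|Z_{mj}|\le\sqrt{2n_m}$, Markov's inequality gives
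$$|\theta_j|\,P(j\notin S_m)\le C/\sqrt{t_m}.\tag{11}$$

**Fitting.** Batch $m$ has at least $ct_m$ fitting rounds. Given the earlier batches, they are iid and independent of $S_m$. Since $S_m\supseteq S_{m-1}$, the residual $\xi_t+x_t^\top\theta_{S_m^c}$ is centered, is independent of $(x_t)_{S_m}$, and has variance at most 2.

If $|S_m|\le ct_m$, Appendix A bounds the empirical design matrix below by $cI$, except with probability $2e^{-ct_m}$. The least squares variance formula and the projection then give
$$E\big[\|\hat\theta_m-\theta_{S_m}\|^2\mid S_m\big]\le C|S_m|/t_m.$$
For larger $|S_m|$ this holds by the projection alone. Hence $E\|\hat\theta_m-\theta_{S_m}\|\le C\sqrt{s/t_m}$.

**Regret.** In batch $m+1$, the coordinates outside $S_m$ contribute mean zero to the reward. Each round therefore has conditional mean reward at least
$$V(\theta_{S_m})-C\|\hat\theta_m-\theta_{S_m}\|\ge b^\top\theta_{S_m}-C\|\hat\theta_m-\theta_{S_m}\|.$$
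Its expected regret is at most $\sum_j|b_j\theta_j|P(j\notin S_m)+C\sqrt{s/t_m}$. Apply (11) and $\sum_{j:\theta_j\ne0}|b_j|\le C\sqrt s$. ∎

### C.2 Proof of Lemma 6

By the definition of $\bar\rho$ and continuity, we can choose constants with
$$0<\chi<\min\{\lambda,1-\beta\},\qquad q>(2\beta-1)_++2\chi,\qquad(\sqrt q-\sqrt\chi)^2<r'<r.$$
Put $h=sd^{-\chi}$, $z=\sqrt{2q\log d}$ and $p_0=P(|\mathcal N(0,1)|\ge z)\le d^{-q}$. Each of $h$, $s/h$, $h^2/(dp_0)$ and $h/(sd^{-q})$ is at least $d^c$.

**The test.** Let $X$ be the $n\times d$ design, $y$ the reward vector, and $G'$ an independent standard Gaussian vector. Set
$$Z=\frac{X^\top y+\sqrt{(n-\|y\|^2)_+}\;G'}{\sqrt{\max\{n,\|y\|^2\}}}.$$
Raise an alarm if
$$\#\{j:|Z_j|\ge z\}\ge dp_0+h\qquad\text{or}\qquad\sum_j(|Z_j|-\log T)_+^2\ge h.$$

**Reduction to a Gaussian sequence.** Let $u=\theta/\|\theta\|$, or $u=e_1$ if $\theta=0$. Given $Xu$ and the noise, $(I-uu^\top)Z$ is $\mathcal N(0,I-uu^\top)$. Add $\gamma u$, with $\gamma$ an independent standard normal, to obtain $G\sim\mathcal N(0,I)$. Then $Z=G+Wu$, where $W=u^\top Z-\gamma$.

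All estimates below hold with probability $1-o(1/T)$. Bernstein's inequality gives
$$\|Xu\|^2=(1+o(1))n,\qquad\|\xi\|^2\le(1+o(1))n,\qquad|\xi^\top Xu|\le\sqrt n\log T.$$
Also $|\gamma|$, $|u^\top G'|$ and $\|G\|_\infty$ are at most $\log T$. Consequently,
$$(1-o(1))\frac{\sqrt n\,\|\theta\|}{\sqrt{1+\|\theta\|^2}}-3\log T\le W\le2\sqrt n\,\|\theta\|+3\log T.$$
By Bernstein's inequality again, the number of $j\notin\operatorname{supp}u$ with $|Z_j|=|G_j|\ge z$ is within $h/2$ of $dp_0$.

**Small signals.** If $n\|\theta\|^2\le sd^{-\lambda+o(1)}$, then $W^2=o(h)$. The second statistic is at most $W^2<h$. At most $W^2$ coordinates have $|Wu_j|\ge1$. Any other exceedance on the support requires $|G_j|\ge z-1$. The number of these is binomial with mean at most $sd^{-q+o(1)}=o(h)$, so it is below $h/4$. The test stays silent.

**Large signals.** If $n\|\theta\|^2\ge2rs\log d$, then $W\ge W_0:=\sqrt{2r's\log d+2s}$. Put $v=W_0u$, a deterministic $s$-sparse vector. On its support, $|Z_j|\ge|v_j|+\operatorname{sign}(v_j)G_j$.

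The coordinates with $v_j^2\ge2r'\log d$ have squared norm at least $2s$. If those with $|v_j|\ge4\log T$ have squared norm at least $s$, the second statistic is at least $s/4\ge h$.

Otherwise at least $s/(16\log^2T)$ coordinates have $v_j^2\ge2r'\log d$. For these, the events $\{|v_j|+\operatorname{sign}(v_j)G_j\ge z\}$ are independent. Each has probability at least
$$d^{-(\sqrt q-\sqrt{r'})_+^2-o(1)}\ge d^{-\chi+c}.$$
By Chernoff's bound at least $2h$ of them occur, and the first statistic raises the alarm. ∎
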